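\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\overline{\mathcal E}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\tS}{\widetilde S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumptions}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sharp Moment and Stationarity Thresholds for the\\ Continuous Time GARCH$(p,q)$ Process with Delay}
\author{Claude}
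\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CDGARCH$(p,q)$ variance process solves a linear delay equation driven by the quadratic variation of a L\'evy process. We consider non-negative delay densities of bounded support and L\'evy noise with jumps. A strictly stationary solution with a finite moment of order $\alpha\ge0$ then exists exactly when the rate of mean reversion exceeds a threshold. Our main result finds all the values that this threshold takes over the densities with given total masses. If $\alpha\ne1$ and the noise has the corresponding moment, they form an open interval with explicit endpoints. This gives the best possible conditions in terms of the masses, for stationarity and for moments of every positive order.

When its mean is finite, the stationary variance lies in convex order between two explicit COGARCH variables. Under a further moment condition we also obtain the first order behavior of the thresholds for long delays.
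\end{abstract}

\noindent\textbf{MSC:} 60G10, 60G51, 60H20, 60E15, 62M10.

\noindent\textbf{Keywords:} L\'evy process; COGARCH process; stochastic delay equation; strict stationarity; moment Lyapunov exponent; convex order.

\section{Introduction}

In the ARCH and GARCH models of Engle \cite{Engle} and Bollerslev \cite{Bollerslev}, large returns raise the variance and mean reversion brings it down again. The balance between these two effects decides whether the model is stationary and how many moments it has. For the GARCH(1,1) process, Nelson \cite{Nelson} described this balance explicitly. For higher orders, the criterion of Bougerol and Picard \cite{BP} involves a Lyapunov exponent, which in general has no closed form.

The situation in continuous time is similar. Kl\"uppelberg, Lindner and Maller \cite{KLM} found explicit necessary and sufficient conditions for their COGARCH process. The explicit conditions of Brockwell, Chadraa and Lindner \cite{BCL} for its higher order version are only sufficient. Another higher order model arises when the number of lags in a GARCH process grows as the time step shrinks. This is the CDGARCH$(p,q)$ process, which goes back to Lorenz, to Tran, and to Dunsmuir, Goldys and Tran; see \cite{Nie} for an account. Its variance satisfies
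\[
dX_t=\big(\eta-c_\mu X_t+\xi(X)_t\big)dt+c_\nu X_{t-}\,d[L,L]_t ,
\]
where $L$ is a L\'evy process and $\xi(X)$ integrates the past variance and the past squared returns against two delay densities $f_\mu$ and $f_\nu$.

The closest earlier work is that of Nie \cite{Nie}. Assuming $\E[L_1^4]<\infty$, it proves existence and uniqueness, states sufficient conditions for uniform $L^1$ and $L^2$ bounds in terms of norms of the densities, and characterizes convergence of the mean. It does not settle strict stationarity or the exact conditions for other moments.

The general literature on delay equations does not answer these questions either. Rei\ss, Riedle and van Gaans \cite{RRG} construct stationary solutions when the noise coefficient is bounded, and Mohammed and Scheutzow \cite{MS} develop the Lyapunov theory of linear equations. Exact criteria for second moments are due to Appleby, Mao and Riedle \cite{AMR} for Brownian noise, with recent multidimensional work by Appleby and Tai \cite{AT}, and to Giraitis and Surgailis \cite{GS} in discrete time. For Brownian noise and one discrete delay in the drift, van den Bosch and Stavroulakis \cite{BS} give a sufficient condition for a positive Lyapunov exponent which does not depend on the delay.

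In this paper we find the optimal conditions of every order. We keep the non-negative, compactly supported densities of \cite{Nie} and drop its standing moment assumption. Let $m_\mu$ and $m_\nu$ be the masses of the densities, not both zero. We absorb the Brownian part of $L$ into the coefficients, let $\Pi\ne0$ be the L\'evy measure of $[L,L]$, and put
\begin{equation}\label{eq:chi}
\chi_\alpha(x):=\int\frac{(1+xz)^\alpha-1}{\alpha}\,\Pi(dz)\quad(\alpha>0),\qquad \chi_0(x):=\int\log(1+xz)\,\Pi(dz).
\end{equation}
A stationary solution with a finite moment of order $\alpha$ exists if and only if $c_\mu$ exceeds a threshold $\theta_\alpha$, where $\alpha=0$ stands for stationarity alone. For the mean, $\theta_1=m_\mu+\chi_1(c_\nu+m_\nu)$. Our main result, Theorem \ref{thm:range}, treats every $\alpha\ne1$ with $\chi_\alpha(1)<\infty$. As the densities vary with their masses fixed, $\theta_\alpha$ fills exactly the open interval with endpoints
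\[
m_\mu+\chi_\alpha(c_\nu+m_\nu)\qquad\text{and}\qquad\max\{\theta_1,\chi_\alpha(c_\nu)\}.
\]
The first is approached by short delays and the second by long ones. Compared with instantaneous feedback of the same strength, delay thus always makes stationarity harder to achieve, and moments of order above one easier. The condition in \cite{BS} is a Brownian analogue of the non-strict lower bound for $\alpha=0$ and $f_\nu=0$. We know of no earlier determination of the range.

The main tool is a representation of the fundamental solution as the conditional expectation of a COGARCH exponential which skips random stretches of time. It also yields a two-sided convex order bound on the stationary law. The idea of comparing random path sums by conditional expectation appears in Junk's work on directed polymers \cite{Junk}. Convex orderings of GARCH models with respect to the innovations are studied in \cite{Bellini}. The existence of a threshold is in the spirit of \cite{BP}, and supermultiplicativity of the fundamental solution is also used in \cite{BS}.

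Section \ref{sec:model} describes the model and Section \ref{sec:prelim} lists the standard tools. Section \ref{sec:solution} constructs and represents the solution. The results on stationarity and moments are stated in Section \ref{sec:moments}. All proofs, with their supporting lemmas, are in Section \ref{sec:proofs}.

\section{The CDGARCH Model}\label{sec:model}

Let $(L_t)_{t\in\R}$ be a L\'evy process and $(\cF_t)_{t\in\R}$ a filtration satisfying the usual conditions. The increments of $L$ up to time $t$ are $\cF_t$-measurable, and the later ones are independent of $\cF_t$. Write $S:=[L,L]$ with $S_0=0$, and let $r:=p\vee q\in(0,\infty)$ be the longer delay. The log-price satisfies $dY_t=\sqrt{X_{t-}}\,dL_t$, and the variance equation, in the form given in \cite[Theorem 4.5]{Nie}, is
\begin{equation}\label{eq:X}
dX_t=\big(\eta-c_\mu X_t+\xi(X)_t\big)dt+c_\nu X_{t-}\,dS_t,\qquad t>0,
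\end{equation}
where
\[
\xi(X)_t:=\int_{(t-r,t]}X_{v-}\,D_t(dv),\qquad D_t(dv):=f_\mu(t-v)\,dv+f_\nu(t-v)\,dS_v .
\]
We count lags as positive numbers, so our densities are the reflections of those in \cite{Nie}. The following assumptions hold throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(a)]
\item The constants $\eta$, $c_\mu$ and $c_\nu$ are positive.
\item The Borel functions $f_\mu,f_\nu\ge0$ are bounded, continuous almost everywhere, and zero outside $[0,r)$. Their integrals $m_\mu$ and $m_\nu$ are not both zero.
\item The subordinator $S$ has no drift, and its L\'evy measure $\Pi$ is not zero.
\item The initial segment $X|_{[-r,0]}$ is c\`adl\`ag, non-negative and $\cF_0$-measurable.
\end{enumerate}
\end{assumption}

\begin{remark}
As observed in \cite{Nie}, a Brownian part of $L$ with variance $\sigma_L^2$ is covered by passing to $c_\mu-\sigma_L^2c_\nu$ and $f_\mu+\sigma_L^2f_\nu$. If the new $c_\mu$ is not positive, then $X_t\ge\eta t$ and there is no stationarity to discuss.
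\end{remark}

We write
\[
a:=c_\mu-m_\mu,\qquad b:=c_\nu+m_\nu .
\]
Moving all the delayed feedback to lag zero gives the COGARCH equation $dX_t=(\eta-aX_t)dt+bX_{t-}dS_t$. To change the length of the delay without changing the masses, we use the dilations
\begin{equation}\label{eq:dil}
f_\mu^\lambda(u):=\lambda^{-1}f_\mu(u/\lambda),\qquad f_\nu^\lambda(u):=\lambda^{-1}f_\nu(u/\lambda),\qquad\lambda>0.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{Driving L\'evy process}

Integrals against $S$ are pathwise Stieltjes integrals. Put $\kappa_2:=\int z\,\Pi(dz)$ and $\kappa_4:=\int z^2\,\Pi(dz)$, which may be infinite. If $\kappa_2<\infty$, let $\tS_t:=S_t-\kappa_2t$. Every non-zero time shift of the increments of $S$ is ergodic.

The function $\chi_\alpha$ in \eqref{eq:chi} is either finite or infinite on all of $(0,\infty)$. It is finite exactly when $\E|L_1|^{2\alpha}<\infty$, or $\E\log^+|L_1|<\infty$ if $\alpha=0$. In that case it is continuous on $[0,\infty)$ with $\chi_\alpha(0)=0$, strictly concave for $\alpha<1$ and strictly convex for $\alpha>1$. For $x>0$, it increases strictly with $\alpha$ while finite, and $\chi_1(x)=\kappa_2x$.

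For a random variable $V$ we write $\norm V_\alpha:=(\E|V|^\alpha)^{1/\alpha}$ and $\norm V_0:=\exp\E\log|V|$. These quantities increase with $\alpha$ and are multiplicative over independent factors. For $s\le t$ define
\[
\cE(s,t):=e^{-c_\mu(t-s)}\prod_{s<v\le t}(1+c_\nu\Delta S_v),\qquad
\bE(s,t):=e^{-a(t-s)}\prod_{s<v\le t}(1+b\Delta S_v).
\]
The exponential formula for Poisson processes gives
\begin{equation}\label{eq:expo}
\norm{\cE(s,t)}_\alpha=e^{(\chi_\alpha(c_\nu)-c_\mu)(t-s)},\qquad\norm{\bE(s,t)}_\alpha=e^{(\chi_\alpha(b)-a)(t-s)} .
\end{equation}

We need two known inequalities. The first is that of Novikov and Kunita (see \cite{MR}), combined with Minkowski's inequality. The second is the Harris--FKG inequality \cite[Theorem 20.4]{LP}, extended by truncation.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}[(a)]
\item Let $\beta>1$ and $\chi_\beta(1)<\infty$. There is $C=C(\beta,\Pi)$ such that, for predictable $H$,
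\[
\Big\lVert\int_{(s,t]}H_v\,d\tS_v\Big\rVert_\beta\le C\Big(\int_s^t\norm{H_v}_\beta^\beta\,dv\Big)^{1/\beta}+C\Big(\int_s^t\norm{H_v}_\beta^2\,dv\Big)^{1/2}.
\]
\item If $U,V\ge0$ are functions of a Poisson process which do not decrease when points are added, then $\E[UV]\ge\E[U]\,\E[V]$.
\end{enumerate}
\end{lemma}

\subsection{Delay differential equations}

Let $c'\in\R$ and let $\varphi\ge0$ be bounded and zero outside $[0,r)$. The fundamental solution of $x'=-c'x+\varphi*x$ is the solution with $x(0)=1$ and $x=0$ on $(-\infty,0)$. With $\mathbf e(t):=e^{-c't}\ind_{\{t\ge0\}}$, it equals
\begin{equation}\label{eq:fund}
\mathbf e+\mathbf e*\sum_{n\ge1}(\varphi*\mathbf e)^{*n}.
\end{equation}
It is non-negative and continuous on $[0,\infty)$. Its integral is $1/(c'-\int\varphi)$ when $c'>\int\varphi$.

Let $g_0$ be the fundamental solution for $(c_\mu,f_\mu)$, and put $k_0:=c_\nu g_0+f_\nu*g_0$. If $\kappa_2<\infty$, set
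\[
c_0:=c_\mu-\kappa_2c_\nu,\qquad f:=f_\mu+\kappa_2f_\nu,\qquad m_f:=m_\mu+\kappa_2m_\nu .
\]
Let $g$ be the fundamental solution for $(c_0,f)$, and put
\[
k:=c_\nu g+f_\nu*g,\qquad h:=f*k+f_\nu .
\]
Suppose $X$ vanishes before time $s$ and solves \eqref{eq:X} after it, possibly with $\eta=0$. Variation of constants, applied path by path, gives
\begin{equation}\label{eq:voc}
X_t=g(t-s)X_s+\eta\int_0^{t-s}g(u)\,du+\int_{(s,t]}k(t-v)X_{v-}\,d\tS_v .
\end{equation}
The same formula holds with $(g_0,k_0,S)$ in place of $(g,k,\tS)$. If $X_s$ is deterministic, the last integral in \eqref{eq:voc} has mean zero, by the bound \eqref{eq:Nbound} below. Inserting \eqref{eq:voc} into $\xi(X)_t=(f*X)_t+\int f_\nu(t-v)X_{v-}d\tS_v$ then gives
\begin{equation}\label{eq:xi}
\xi(X)_t=(f*\E X)(t)+\int_{(s,t]}h(t-v)X_{v-}\,d\tS_v .
\end{equation}

\section{The solution process}\label{sec:solution}

\subsection{Existence, uniqueness and total mass}

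Put $\cK(s,t):=\int_{(s,t]}\cE(s,v-)\,D_t(dv)$. Define $G(s,t):=0$ for $t<s$, and for $t\ge s$ let
\begin{equation}\label{eq:G}
G(s,t):=\cE(s,t)+\sum_{n\ge1}\int_{s<s_1<\dots<s_n<t}\cK(s,s_1)\cdots\cK(s_{n-1},s_n)\,\cE(s_n,t)\,ds_1\cdots ds_n .
\end{equation}
The \emph{state} of a path $X$ at time $t$ is the measure on $[t,t+r]$ given by
\[
\Gamma_t^X(ds):=X_t\,\delta_t(ds)+\ind_{\{s>t\}}\Big(\int_{(t-r,t]}X_{v-}\,D_s(dv)\Big)ds .
\]
It consists of the current variance and of the feedback that has been generated but has not yet arrived. With $F_\mu(u):=\int_u^\infty f_\mu$ and $F_\nu(u):=\int_u^\infty f_\nu$, its total \emph{mass} is
\begin{equation}\label{eq:mass}
N_t^X:=X_t+\int_{(t-r,t]}X_{v-}\big(F_\mu(t-v)\,dv+F_\nu(t-v)\,dS_v\big).
\end{equation}
The first theorem removes the moment assumptions from \cite[Theorem 4.3]{Nie} by a standard pathwise argument.

\begin{theorem}\label{thm:exist}\leavevmode
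\begin{enumerate}[(a)]
\item Equation \eqref{eq:X} has a unique c\`adl\`ag solution. It is adapted and non-negative, and
\begin{equation}\label{eq:rep}
X_t=\int G(s,t)\,\Gamma^X_{t_0}(ds)+\eta\int_{t_0}^tG(s,t)\,ds,\qquad t\ge t_0\ge0 .
\end{equation}
\item The mass satisfies $dN^X_t=(\eta-aX_t)\,dt+bX_{t-}\,dS_t$.
\item Let $\alpha,t>0$. If $\chi_\alpha(1)<\infty$ and $\norm{N_0^X}_\alpha<\infty$, then $\E\sup_{0\le s\le t}X_s^\alpha<\infty$. If $\chi_\alpha(1)=\infty$, then $\E X_t^\alpha=\infty$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) also hold for $\eta=0$ and for any starting time. In particular, $G(s,\cdot)$ is the solution with $\eta=0$ that vanishes before $s$ and equals $1$ at $s$. We write $N^G$ for the mass of $G(0,\cdot)$.

\subsection{Representation by a COGARCH exponential}

On an enlarged probability space, give each jump of $S$, at time $v>0$ and of size $z$, an independent mark $u$ with law
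\[
\frac{(1+c_\nu z)\,\delta_0(du)+zf_\nu(u)\,du}{1+bz}.
\]
Add an independent Poisson process of points of size $0$, whose times and marks have intensity $dv\,f_\mu(u)\,du$. Together the triples $(v,z,u)$ form a Poisson process $\cP$. We call a point with $u>0$ a \emph{skip}. Skips occur at the positive, finite rate $m_\mu+m_\nu\int z(1+bz)^{-1}\Pi(dz)$.

Put $s_0:=0$. Let $v_j$ be the time of the first skip after $s_j$, let $u_j$ be its mark, and put $s_{j+1}:=v_j+u_j$. With $|\cdot|$ denoting Lebesgue measure, define
\[
R:=\bigcup_{j\ge0}(s_j,v_j],\qquad w_t:=e^{-a|R\cap(0,t]|}\prod_{v\in R\cap(0,t]}(1+b\Delta S_v).
\]

\begin{theorem}\label{thm:skip}\leavevmode
\begin{enumerate}[(a)]
\item Joining the increments of $S$ over the intervals of $R$ produces a copy of $(S_t)_{t\ge0}$. Hence $\int_Rw_t\,dt$ has the law of $\int_0^\infty\bE(0,t)\,dt$.
\item For $t>0$, $\ G(0,t-)=\E[w_{t-}\ind_R(t)\mid S]$ and $N_t^G=\E[w_t\mid S]$.
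\end{enumerate}
\end{theorem}

\section{Moments}\label{sec:moments}

\subsection{Stationarity and uniform moment bounds}

The candidate for a stationary solution is
\[
X_t^*:=\eta\int_{-\infty}^tG(s,t)\,ds\in(0,\infty],\qquad t\in\R .
\]

\begin{theorem}\label{thm:threshold}
For each $\alpha\ge0$ there is $\theta_\alpha\in(0,\infty]$, depending only on $\Pi$, $c_\nu$, $f_\mu$ and $f_\nu$, with the following properties.
\begin{enumerate}[(a)]
\item If $c_\mu>\theta_0$, then $X^*$ is a strictly stationary and ergodic solution, and every solution satisfies $X_t-X_t^*\to0$ exponentially fast, almost surely. In particular the stationary law is unique. If $c_\mu\le\theta_0$, then every solution tends to infinity in probability.
\item If $\alpha>0$ and $\norm{N_0^X}_\alpha<\infty$, then
\[
\sup_{t\ge0}\E X_t^\alpha<\infty\iff\E(X_0^*)^\alpha<\infty\iff c_\mu>\theta_\alpha .
\]
\item The threshold $\theta_\alpha$ is non-decreasing in $\alpha$, and is finite if and only if $\chi_\alpha(1)<\infty$. Moreover $\theta_1=m_\mu+\kappa_2b$.
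\end{enumerate}
\end{theorem}

We now state the main result. Write $\theta_\alpha(\lambda)$ for the threshold of the dilated pair \eqref{eq:dil}, and put
\[
\theta_\alpha^{\rm short}:=m_\mu+\chi_\alpha(b),\qquad\theta_\alpha^{\rm long}:=\max\{\theta_1,\chi_\alpha(c_\nu)\}.
\]
Both depend on the densities only through their masses.

\begin{theorem}\label{thm:range}
Let $\alpha\ge0$, $\alpha\ne1$ and $\chi_\alpha(1)<\infty$.
\begin{enumerate}[(a)]
\item If $\alpha<1$, then $\theta_\alpha^{\rm short}<\theta_\alpha<\theta_\alpha^{\rm long}=\theta_1$. If $\alpha>1$, then $\theta_\alpha^{\rm long}<\theta_\alpha<\theta_\alpha^{\rm short}$.
\item The function $\lambda\mapsto\theta_\alpha(\lambda)$ is continuous. It tends to $\theta_\alpha^{\rm short}$ as $\lambda\to0$ and to $\theta_\alpha^{\rm long}$ as $\lambda\to\infty$.
\end{enumerate}
Consequently, the values of $\theta_\alpha$ over all pairs of densities with masses $m_\mu,m_\nu$ and any finite delay length form exactly the open interval between $\theta_\alpha^{\rm short}$ and $\theta_\alpha^{\rm long}$. The dilations of any one pair already give all these values.
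\end{theorem}

The next corollary is immediate. It needs no moment assumption and includes all boundary cases.

\begin{corollary}\label{cor:table}
Fix $\Pi$, $c_\mu$, $c_\nu$, $m_\mu$ and $m_\nu$. The following conditions are necessary and sufficient for the existence of a strictly stationary solution with a finite moment of order $\alpha$, where no moment is required for $\alpha=0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
&for every pair with these masses&for some pair with these masses\\\hline
$0\le\alpha<1$&$c_\mu\ge m_\mu+\kappa_2b$&$c_\mu>m_\mu+\chi_\alpha(b)$\\
$\alpha=1$&$c_\mu>m_\mu+\kappa_2b$&$c_\mu>m_\mu+\kappa_2b$\\
$\alpha>1$&$c_\mu\ge m_\mu+\chi_\alpha(b)$&$c_\mu>\max\{m_\mu+\kappa_2b,\chi_\alpha(c_\nu)\}$
\end{tabular}
\end{center}
\end{corollary}

In particular, the integrated process with $c_\mu=\theta_1$ is always strictly stationary. Its mean is infinite, and its moments of order below one are finite.

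\begin{remark}\label{rem:example}
Let $L$ jump by $\pm1$ at unit rate, so that $\Pi=\delta_1$. Take $c_\nu=m_\nu=1$ and $m_\mu=0$. Then $\theta_1=2$, while $\theta_0$, $\theta_2$ and $\theta_3$ range over $(\log3,2)$, $(2,4)$ and $(7/3,26/3)$ respectively.
\end{remark}

\begin{remark}
The $L^1$ condition of \cite[Theorem 5.1(a)]{Nie} is $c_\mu>\theta_1$. The $L^2$ condition in part (b) of that theorem is $c_\mu>\chi_2(c_\nu)+m_\mu+\kappa_4\norm{f_\nu}_{L^2}$, and as printed it is not sufficient. In Remark \ref{rem:example}, with $f_\nu$ uniform on $[0,100)$, it reads $c_\mu>1.6$, although even the mean is unbounded for $c_\mu\le2$. The reason is that Lemma 6.3 there applies the It\^o isometry to $S$ without compensating it.
\end{remark}

\subsection{The stationary distribution}

Suppose $c_\mu>\theta_1$ and put $M:=\eta/(c_\mu-\theta_1)$. The stationary COGARCH variables
\[
\underline X:=c_0M\int_{-\infty}^0\cE(s,0)\,ds,\qquad\overline X:=\eta\int_{-\infty}^0\bE(s,0)\,ds
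\]
both have mean $M$. The first replaces the delayed feedback by its mean, and the second makes it instantaneous.

\begin{theorem}\label{thm:cx}
Suppose $c_\mu>\theta_1$.
\begin{enumerate}[(a)]
\item For every convex $\phi:[0,\infty)\to\R$, $\ \E\phi(\underline X)\le\E\phi(X_0^*)\le\E\phi(\overline X)$.
\item Along the dilations \eqref{eq:dil}, $X_0^*$ converges in law to $\overline X$ as $\lambda\to0$. If $\chi_\alpha(1)<\infty$ for some $\alpha>1$, it converges in law to $\underline X$ as $\lambda\to\infty$.
\item If $\alpha\ge1$ and $c_\mu>\theta_\alpha^{\rm short}$, then every solution satisfies
\[
\sup_{t\ge0}\norm{X_t}_\alpha\le\norm{N_0^X}_\alpha+\norm{\overline X}_\alpha\le\norm{N_0^X}_\alpha+\frac{\eta}{c_\mu-\theta_\alpha^{\rm short}} .
\]
\end{enumerate}
\end{theorem}

For a given pair of densities, the renewal method of \cite{AMR,GS} identifies $\theta_2$ and the covariance function. We record the result, since \cite{Nie} obtains only the decay of the covariance. A hat denotes the Laplace transform.

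\begin{proposition}\label{prop:L2}
Suppose $\kappa_4<\infty$. Then $c_\mu>\theta_2$ if and only if $c_\mu>\theta_1$ and
\[
\Theta:=\kappa_4\int_0^\infty k(u)^2du=\frac{\kappa_4}{2\pi}\int_\R\Big|\frac{c_\nu+\hat f_\nu(i\omega)}{i\omega+c_0-\hat f(i\omega)}\Big|^2d\omega<1 .
\]
In that case $\operatorname{Cov}(X_0^*,X_t^*)=\kappa_4M^2(1-\Theta)^{-1}\int_0^\infty k(u)k(u+|t|)\,du$.
\end{proposition}

\subsection{Long delays}

By Theorem \ref{thm:range}, the thresholds of all orders with $\chi_\alpha(c_\nu)<\theta_1$ converge to $\theta_1$ as the delay grows. The last theorem shows how they separate.

\begin{theorem}\label{thm:long}
Suppose $\chi_\beta(c_\nu)<\theta_1$ for some $\beta>2$. Put
\[
\ell:=\int_0^ruf(u)\,du,\qquad\gamma:=\frac{\kappa_4b^2m_f}{\ell\,(2m_f-\kappa_4c_\nu^2)} .
\]
Then $0<\gamma<\infty$, and for every $\alpha\in[0,\beta)$,
\[
\theta_\alpha(\lambda)=\theta_1+\frac{(\alpha-1)\gamma}{\lambda}+o\Big(\frac1\lambda\Big),\qquad\lambda\to\infty .
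\]
\end{theorem}

\begin{remark}
In Remark \ref{rem:example}, with $f_\nu$ uniform on $[0,1)$, this gives $\theta_\alpha(\lambda)=2+8(\alpha-1)/\lambda+o(1/\lambda)$ for $0\le\alpha\le2$. We obtain no rate when $\chi_2(c_\nu)\ge\theta_1$. For a single fixed pair of densities, we have a deterministic formula for the criterion only when $\alpha=1$ or $\alpha=2$.
\end{remark}

\section{Proofs}\label{sec:proofs}

In this section we write $c:=c_\mu$.

\subsection{Existence and representation of the solution}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(a). Fix a path of $S$ and a segment on $[t_0-r,t_0]$. By the product rule, a c\`adl\`ag function solves \eqref{eq:X} after $t_0$ if and only if
\begin{equation}\label{eq:local}
X_t=\cE(t_0,t)X_{t_0}+\int_{t_0}^t\cE(s,t)\,y_s\,ds
\end{equation}
with $y=\eta+\xi(X)$. Let $y^0$ be the density of the absolutely continuous part of $\Gamma_{t_0}^X$. If $X$ is defined by \eqref{eq:local} from a locally bounded $y$, Fubini's theorem turns the condition $y=\eta+\xi(X)$ into
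\[
y_t=\eta+y_t^0+X_{t_0}\cK(t_0,t)+\int_{t_0}^t\cK(s,t)\,y_s\,ds,\qquad t>t_0.
\]
The kernel and the forcing term of this Volterra equation are locally bounded. It therefore has exactly one locally bounded solution, given by its Neumann series. Substituting the series into \eqref{eq:local} gives \eqref{eq:rep}, which shows that $X$ is adapted and non-negative.

(b). By \eqref{eq:mass} and Fubini's theorem, $d(N^X_t-X_t)=X_{t-}(m_\mu dt+m_\nu dS_t)-\xi(X)_t\,dt$. Now add \eqref{eq:X}.

(c). We have $0\le X\le N^X$ and $-m_\mu\le a\le c$. Hence (b) and Gronwall's inequality give, for $s\le t$,
\begin{equation}\label{eq:Nbound}
e^{-c(t-s)}N_s^X\le N_t^X\le\big(N_s^X+\eta(t-s)\big)\,e^{m_\mu(t-s)}\prod_{s<v\le t}(1+b\Delta S_v).
\end{equation}
The right side increases with $t$, so the first claim follows from \eqref{eq:expo} and independence. The second follows from $X_t\ge\frac12\eta t\,e^{-ct/2}\cE(t/2,t)$.
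\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:skip}]
(a). The $s_j$ are stopping times for $\cP$. By the strong Markov property, the pieces of $\cP$ on the intervals $(s_j,v_j]$ are independent copies of $\cP$ run up to its first skip. Cutting $\cP$ at all its skips gives a sequence of pieces with the same law, and joining those recovers $\cP$. Along the joined intervals, $w$ is the exponential $\bE$ of the joined noise.

(b). Condition on $S$. The skips in disjoint time sets remain independent, and the probability of no skip in $(s,v)$ is
\[
e^{-m_\mu(v-s)}\prod_{s<v'<v}\frac{1+c_\nu\Delta S_{v'}}{1+b\Delta S_{v'}}=\frac{\cE(s,v-)}{\bE(s,v-)} .
\]
The time and mark of the first skip after $s$ therefore have the law
\[
\frac{\cE(s,v-)}{\bE(s,v)}\big(f_\mu(u)\,dv+f_\nu(u)\,dS_v\big)du .
\]
Weighted by $\bE(s,v)$, the landing point $s'=v+u$ thus has density $\cK(s,s')$. It follows that $\E[w_{t-};\,s_n<t\le v_n\mid S]$ is the term of order $n$ in the series \eqref{eq:G} for $G(0,t-)$. Summing over $n\ge0$ gives the first identity, for all $t>0$ simultaneously. For the second, take conditional expectations in
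\[
w_t=1+\int_{(0,t]}w_{v-}\ind_R(v)(-a\,dv+b\,dS_v)
\]
and use Theorem \ref{thm:exist}(b).
\end{proof}

\subsection{Growth exponents}

From \eqref{eq:G} and \eqref{eq:rep} we have, for $s\le t\le u$,
\begin{equation}\label{eq:super}
G(s,u)\ge G(s,t)\,G(t,u),\qquad G(s,t)\ge\cE(s,t)\ge e^{-c(t-s)} .
\end{equation}
Let $N_t^{(s)}$ be the mass of $G(s,\cdot)$ for $t\ge s$, and put $N_t^{(s)}:=1$ for $t<s$. To a probability measure $\Gamma$ on $[0,r]$ we attach the \emph{unit pair}
\[
Z_t:=\int G(s,t)\,\Gamma(ds),\qquad N_t:=\int N_t^{(s)}\,\Gamma(ds).
\]
The choice $\Gamma=\delta_0$ gives $(G(0,\cdot),N^G)$. Every unit pair satisfies $0\le Z\le N$ and
\begin{equation}\label{eq:dN}
N_t=1+\int_{(0,t]}Z_{v-}(-a\,dv+b\,dS_v).
\end{equation}
Hence $N$ obeys \eqref{eq:Nbound} with $\eta=0$. By \eqref{eq:super},
\begin{equation}\label{eq:Z}
Z_t\le e^{cr}G(0,t)\quad(t\ge0),\qquad Z_t\ge e^{-ct}\quad(t\ge r).
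\end{equation}

Unit pairs can be \emph{restarted} at any finite stopping time $H$. Let $\Gamma_H$ be the restriction of $\Gamma$ to $(H,\infty)$ plus the $\Gamma$-integral over $s\le H$ of the states of $G(s,\cdot)$ at time $H$. This measure lives on $[H,H+r]$ and has mass $N_H$. By \eqref{eq:rep}, $Z_t=\int G(s,t)\Gamma_H(ds)$ for $t\ge H$. So, given $\cF_H$, the pair $(Z_{H+\cdot},N_{H+\cdot})/N_H$ has the law of a unit pair.

\begin{lemma}\label{lem:exponent}
Let $\alpha\ge0$ and $\chi_\alpha(1)<\infty$.
\begin{enumerate}[(a)]
\item The limit $\Lambda_\alpha:=\lim_{t\to\infty}t^{-1}\log\norm{G(0,t)}_\alpha$ exists and equals the supremum over $t>0$. It lies in $[\chi_\alpha(c_\nu)-c,\ m_\mu+\chi_\alpha(b)]$, and for $t>0$,
\begin{equation}\label{eq:sandwich}
\Lambda_\alpha t-cr\le\log\norm{N_t^G}_\alpha\le\log\norm{G(0,t+r)}_\alpha+cr\le\Lambda_\alpha\,(t+r)+cr .
\end{equation}
\item For every $T>0$, $\ \inf_\Gamma\log\norm{N_T}_\alpha\le T\Lambda_\alpha\le\sup_\Gamma\log\norm{N_T}_\alpha$.
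\item There is $\theta_\alpha\in(0,\infty)$, not depending on $c$, such that $\Lambda_\alpha$ has the same sign as $\theta_\alpha-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a). By \eqref{eq:super} and independence, $\log\norm{G(0,t)}_\alpha$ is superadditive. By \eqref{eq:expo} and \eqref{eq:Nbound}, it lies between $(\chi_\alpha(c_\nu)-c)t$ and $(m_\mu+\chi_\alpha(b))t$. Fekete's lemma gives the claims on the limit and the last inequality in \eqref{eq:sandwich}. Restarting at $t$ and using \eqref{eq:Z}, we get
\[
G(0,t+s)\le e^{cr}N_t^G\,G(t,t+s),\qquad G(0,t+r)\ge e^{-cr}N_t^G .
\]
The first bound and induction give $\log\norm{G(0,nt)}_\alpha\le n(cr+\log\norm{N_t^G}_\alpha)$, and hence the first inequality in \eqref{eq:sandwich}. The second bound gives the middle one.

(b). Restart at $T,2T,\dots$, and note that $t^{-1}\log\norm{N_t^G}_\alpha\to\Lambda_\alpha$ by \eqref{eq:sandwich}.

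(c). By \eqref{eq:G}, $c\mapsto G(0,t)$ is the Laplace transform of a random positive measure on $[0,t]$. It is thus non-increasing and log-convex. By H\"older's inequality, or linearity if $\alpha=0$, $\Lambda_\alpha$ is a non-increasing convex function of $c>0$. It is finite, and positive for $c<\chi_\alpha(c_\nu)$. It therefore suffices to show that it is negative for large $c$.

Let $T:=r+1$, so that $\int_0^TZ_t\,dt\ge(1-e^{-c})/c$ by \eqref{eq:super}. Let $B_K$ be the event that $S$ has no jump larger than $K$ in $(0,T]$. Given $B_K$, the noise on $(0,T]$ is a subordinator with the finite mean rate $\kappa':=\int_{(0,K]}z\,\Pi(dz)$. For large $c$, \eqref{eq:dN} gives
\[
\E[N_T\mid B_K]\le1-(c-m_\mu-b\kappa')(1-e^{-c})/c,
\]
and this tends to zero as $c\to\infty$. Since $\Pm(B_K)\to1$ as $K\to\infty$, we have $N_T\to0$ in probability, uniformly in $\Gamma$. The upper bound in \eqref{eq:Nbound} depends on neither $c$ nor $\Gamma$, and its $\norm\cdot_\alpha$ is finite. Hence $\sup_\Gamma\norm{N_T}_\alpha\to0$, and (b) applies.
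\end{proof}

If $\chi_\alpha(1)=\infty$ we put $\Lambda_\alpha=\theta_\alpha=\infty$. The next lemma is the source of the strict inequalities. It uses a formula of the type introduced by Khasminskii \cite{Khas}, with the mass in the role of the norm.

\begin{lemma}\label{lem:sign}
Let $\chi_\alpha(1)<\infty$ and $\psi(\rho):=\chi_\alpha(b\rho)-a\rho$. If $\psi<0$ on $(0,1)$, then $\Lambda_\alpha<0$. If $\psi>0$ on $(0,1)$, then $\Lambda_\alpha>0$.
\end{lemma}

\begin{proof}
For a unit pair put $\rho_t:=Z_t/N_t\in[0,1]$. By \eqref{eq:dN}, the change of variables formula and compensation,
\begin{equation}\label{eq:ito}
\E N_T^\alpha=1+\alpha\,\E\int_0^TN_t^\alpha\psi(\rho_t)\,dt\quad(\alpha>0),\qquad\E\log N_T=\E\int_0^T\psi(\rho_t)\,dt\quad(\alpha=0).
\end{equation}
All terms are integrable by \eqref{eq:Nbound}.

Choose $d>0$ with $F_\mu(2d)\ge m_\mu/2$ and $F_\nu(2d)\ge m_\nu/2$, and let $T:=r+2d$. For large $K$, the event
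\[
B:=\{S_T\le K,\ \ m_\mu d+m_\nu(S_{r+d}-S_r)\ge1/K\}
\]
has positive probability. On $B$, for $t\in[r+d,T]$, the relations \eqref{eq:Nbound}, \eqref{eq:Z} and \eqref{eq:mass} give
\[
N_t\le e^{m_\mu T+bK},\qquad Z_t\ge e^{-cT},\qquad N_t-Z_t\ge e^{-cT}/(2K).
\]
At these times $\rho_t$ therefore lies in a compact subset of $(0,1)$ that does not depend on $\Gamma$, and $N_t\ge e^{-cT}$. Since $\psi$ does not change sign on $[0,1]$, the expected integrals in \eqref{eq:ito} have the sign of $\psi$ and are bounded away from zero, uniformly in $\Gamma$. Lemma \ref{lem:exponent}(b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a). Apply Kingman's theorem \cite{Kingman} to the superadditive family $\log G(m,n)$, and interpolate using \eqref{eq:super}. This gives, almost surely,
\begin{equation}\label{eq:kingman}
t^{-1}\log G(0,t)\to\Lambda_0,\qquad t^{-1}\log G(-t,0)\to\Lambda_0 .
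\end{equation}
If $\chi_0(1)=\infty$, the same limits follow from $G\ge\cE$.

Let $X_t^{(n)}:=\eta\int_{-n}^\infty G(s,t)\,ds$ be the solution started from zero at time $-n$. Then $X^{(n)}\uparrow X^*$. Suppose $X_t^*<\infty$ for some $t$. By \eqref{eq:super}, $X_u^*\le e^{c(t-u)}X_t^*$ for $u\le t$. The masses of $X^{(n)}$ at time $t$ are then bounded in $n$, and \eqref{eq:Nbound} shows that $X^*$ is finite everywhere. For all $u\le t$ we also have $X_u^*-X_u^{(n)}\le e^{c(t-u)}(X_t^*-X_t^{(n)})$. So the convergence is locally uniform, and $X^*$ is a c\`adl\`ag solution. In particular, the event $\{X_0^*<\infty\}$ is shift invariant and has probability zero or one.

If $\Lambda_0<0$, then $X^*$ is finite by \eqref{eq:kingman}. It is stationary and ergodic, being a fixed function of the shifted noise. By \eqref{eq:rep} and \eqref{eq:Z},
\[
|X_t-X_t^*|\le e^{cr}\big(N_0^X+N_0^{X^*}\big)G(0,t),
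\]
which decays exponentially.

Conversely, suppose $X^*$ is finite almost surely. Note that $X^*\ge\eta/c$. Put $T:=r+1$, $I_n:=[nT-r,nT]$ and
\[
Q_n:=1-\eta e^{-c}\big/\sup\nolimits_{I_n}X^*\in[1-ce^{-c},1).
\]
If $n\ge0$ and $G(0,\cdot)\le CX^*$ on $I_n$, then \eqref{eq:rep} gives, for $t\in I_{n+1}$,
\[
G(0,t)\le C\Big(X_t^*-\eta\int_{nT}^tG(s,t)\,ds\Big)\le C(X_t^*-\eta e^{-c})\le CQ_{n+1}X_t^* .
\]
By induction, $G(0,nT)\le Q_1\cdots Q_nX_{nT}^*/X_0^*$. The ergodic theorem gives $n^{-1}\sum_{j\le n}\log Q_j\to\E\log Q_1<0$, and $n^{-1}\log X_{nT}^*\to0$ in probability. Hence $\Lambda_0<0$.

So if $c\le\theta_0$, then $X_0^*=\infty$ almost surely. Divergence in probability follows from
\begin{equation}\label{eq:below}
X_t\ge\eta\int_0^tG(s,t)\,ds\overset{d}{=}\eta\int_{-t}^0G(s,0)\,ds\uparrow X_0^* .
\end{equation}

(b). If $\chi_\alpha(1)=\infty$, all three statements fail by Theorem \ref{thm:exist}(c). Assume $\chi_\alpha(1)<\infty$. If $\Lambda_\alpha<0$, both moment bounds follow from $\norm{G(0,t)}_\alpha\le e^{\Lambda_\alpha t}$ and
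\[
X_0^*\le\eta e^c\sum_{n\ge1}G(-n,0),\qquad X_t\le X_t^*+e^{cr}N_0^XG(0,t).
\]
If $X$ is bounded in $L^\alpha$, then $X_0^*\in L^\alpha$ by \eqref{eq:below}. Finally, if $X_0^*\in L^\alpha$, then $G(-n,0)\le e^c\int_{-n-1}^{-n}G(s,0)\,ds\to0$ in $L^\alpha$ by dominated convergence. By \eqref{eq:sandwich} this forces $\Lambda_\alpha<0$.

(c). The exponent $\Lambda_\alpha$ is non-decreasing in $\alpha$, and hence so is $\theta_\alpha$. Finiteness was shown in Lemma \ref{lem:exponent}. If $\alpha=1$ and $\kappa_2<\infty$, then $\psi(\rho)=(m_\mu+\kappa_2b-c)\rho$, and Lemma \ref{lem:sign} identifies $\theta_1$.
\end{proof}

\subsection{The range of the thresholds}

We prove three lemmas on the dilated model. In this model the delay length is $\lambda r$, and $G$, $g$, $k$ and $h$ are built from the dilated densities. We write $f^\lambda:=f_\mu^\lambda+\kappa_2f_\nu^\lambda$.

\begin{lemma}\label{lem:cont}
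If $\chi_\alpha(1)<\infty$, then $\theta_\alpha(\lambda)$ is continuous in $\lambda$ and tends to $\theta_\alpha^{\rm short}$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
Fix $c$. We realize all dilations with one process $\cP$ by replacing each mark $u$ with $\lambda u$. Let $w^\lambda$ be the resulting weight, and put $w_t^0:=\bE(0,t)$.

Fix $t>0$. There are finitely many skips in $(0,t]$. Given $\lambda_0>0$, almost surely no landing point $v+\lambda_0u$ of a skip is the time of a point of $\cP$. For $\lambda$ near $\lambda_0$ the same skips in $(0,t]$ are then used, and $w_t^\lambda\to w_t^{\lambda_0}$ as $\lambda\to\lambda_0$. This also holds for $\lambda_0=0$, because the omitted intervals $(v,v+\lambda u]$ decrease to the empty set. Moreover
\[
e^{-ct}\le w_t^\lambda\le e^{m_\mu t}\prod_{0<v\le t}(1+b\Delta S_v).
\]
By dominated convergence, $\lambda\mapsto t^{-1}\log\norm{\E[w_t^\lambda\mid S]}_\alpha$ is continuous on $[0,\infty)$. Its value at $0$ is $\theta_\alpha^{\rm short}-c$. For $\lambda>0$, Theorem \ref{thm:skip}(b) and \eqref{eq:sandwich} show that it differs from $\Lambda_\alpha$ by at most $(2c+m_\mu+\chi_\alpha(b))\lambda r/t$.

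Letting $t\to\infty$, we see that $\Lambda_\alpha$ is continuous in $\lambda$, with limit $\theta_\alpha^{\rm short}-c$ at $0$. This holds for every $c>0$, so the claim follows from Lemma \ref{lem:exponent}(c).
\end{proof}

\begin{lemma}\label{lem:high}
Let $\alpha>1$ and $c>\theta_\alpha^{\rm long}$. Then $c>\theta_\alpha(\lambda)$ for all large $\lambda$, and $\norm{X_0^*-\underline X}_\alpha\to0$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Since $c_0-m_f=c-\theta_1>0$, we have $\int g=1/(c-\theta_1)$ and $\int k=b/(c-\theta_1)$ for every $\lambda$. Thus $h=f^\lambda*k+f_\nu^\lambda$ has a fixed integral, and its supremum is $O(1/\lambda)$. Hence $\norm h_{L^\alpha}+\norm h_{L^2}\to0$.

Let $X=X^{(n)}$ and $x(t):=\sup_{s\le t}\norm{X_s}_\alpha$, which is finite. By \eqref{eq:voc}, $\E\xi(X)_t\le m_fM$. By \eqref{eq:xi} and Lemma \ref{lem:known}(a),
\[
\norm{\xi(X)_t-\E\xi(X)_t}_\alpha\le\eps_\lambda x(t),
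\]
where $\eps_\lambda\to0$ does not depend on $n$ or $t$. In \eqref{eq:local}, the factor $\cE(s,t)$ is independent of $\xi(X)_s$. Minkowski's inequality and \eqref{eq:expo} therefore give
\[
x(t)\le\frac{\eta+m_fM+\eps_\lambda x(t)}{c-\chi_\alpha(c_\nu)} .
\]
For large $\lambda$ this bounds $x(t)$ by a constant $C$ independent of $\lambda$, $n$ and $t$. Hence $c>\theta_\alpha(\lambda)$.

Let $n\to\infty$. Fatou's lemma gives $\norm{\xi(X^*)_s-m_fM}_\alpha\le C\eps_\lambda$. Since $c_0M=\eta+m_fM$, monotone convergence in \eqref{eq:local} gives
\begin{equation}\label{eq:diff}
X_0^*-\underline X=\int_{-\infty}^0\cE(s,0)\big(\xi(X^*)_s-m_fM\big)ds .
\end{equation}
This identity requires only $c>\theta_1$. The $L^\alpha$ norm of the right side is at most $C\eps_\lambda/(c-\chi_\alpha(c_\nu))$.
\end{proof}

\begin{lemma}\label{lem:low}
If $0<c<\theta_1\le\infty$, then $c\le\theta_0(\lambda)$ for all large $\lambda$.
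\end{lemma}

\begin{proof}
For integers $K,T\ge1$ define
\[
Q_t:=K\wedge\int_{t-T}^t\cE(s,t)\,ds,\qquad U_j:=\int_{j-1}^jQ_v\,dv,\qquad V_j:=K\wedge\int_{(j-1,j]}Q_{v-}\,dS_v .
\]
These do not depend on $\lambda$, and $e^{-c}\le Q_t\le K$. As $K,T\to\infty$, the quantity $m_\mu\E U_1+m_\nu\E V_1$ increases to $m_f\int_0^\infty e^{-c_0u}du$ if $\kappa_2<\infty$, and to infinity otherwise. Since $c<\theta_1$, the limit exceeds $1$. Fix $K$, $T$ and $\eps>0$ so that $m_\mu\E U_1+m_\nu\E V_1>1+3\eps$.

For integers $n\ge T$, let $\omega_n^\mu$ and $\omega_n^\nu$ be the infima of $f_\mu^\lambda$ and $f_\nu^\lambda$ over $[n-T,n+2]$. Put
\[
A_i:=\sum_{n\ge T}\big(\omega_n^\mu U_{i-n}+\omega_n^\nu V_{i-n}\big),\qquad J:=\lceil\lambda r\rceil .
\]
The weights are $O(1/\lambda)$ and vanish for $n+2\ge\lambda r$. Since the densities are bounded and continuous almost everywhere, $\sum_n\omega_n^\mu\to m_\mu$ and $\sum_n\omega_n^\nu\to m_\nu$. So $\E A_i>1+2\eps$ for large $\lambda$. The pairs $(U_j,V_j)$ are bounded, and they are independent along each residue class modulo $T+1$. Hoeffding's inequality, applied to each class, gives
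\begin{equation}\label{eq:hoeff}
\Pm(A_i<1+\eps)\le Ce^{-\lambda/C}
\end{equation}
with $C$ independent of $\lambda$.

Suppose that $X^*$ is finite, and put $x_t:=X_t^*/Q_t$. By \eqref{eq:local}, $x_t\ge\inf_{t-T\le s\le t}\xi(X^*)_s$. If $t\in[i,i+1)$, $s\in[t-T,t]$ and $v\in(i-n-1,i-n]$, then $s-v\in[n-T,n+2]$. Writing $X^*_{v-}=x_{v-}Q_{v-}$ in the definition of $\xi$, we obtain
\begin{equation}\label{eq:block}
x_t\ge A_i\inf_{[i-J,\,i)}x,\qquad t\in[i,i+1).
\end{equation}
Let $x_j^-$ be the infimum of $x$ over $[jJ,(j+1)J)$. Let $B_j$ be the event that $A_i\ge1+\eps$ for every integer $i$ in this interval. On $B_j$, induction on $i$ in \eqref{eq:block} gives $x_j^-\ge(1+\eps)x_{j-1}^-$. In any case $X_t^*\ge e^{-c(t-s)}X_s^*$ for $s\le t$, and taking $s=jJ-1$ gives $x_j^-\ge K^{-1}e^{-c(J+2)}x_{j-1}^-$. Thus
\[
\log x_j^--\log x_{j-1}^-\ge\ind_{B_j}\log(1+\eps)-\ind_{B_j^c}\big(c(J+2)+\log K\big).
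\]
The right side is a stationary ergodic sequence. By \eqref{eq:hoeff}, its mean is positive for large $\lambda$. Then $x_j^-\to\infty$ almost surely, which is impossible because $(x_j^-)$ is stationary and finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
(a). We find the sign of $\Lambda_\alpha$ at each endpoint and apply Lemma \ref{lem:exponent}(c).

Take $c=\theta_\alpha^{\rm short}$. Then $\psi(0)=\psi(1)=0$. On $(0,1)$ we have $\psi>0$ if $\alpha<1$, by strict concavity, and $\psi<0$ if $\alpha>1$, by strict convexity. Lemma \ref{lem:sign} gives both comparisons with $\theta_\alpha^{\rm short}$.

If $\theta_1=\infty$, then $\alpha<1$ and $\theta_\alpha<\theta_1$ because $\theta_\alpha$ is finite. Otherwise take $c=\theta_1$. Then $\psi(\rho)=\chi_\alpha(b\rho)-\chi_1(b\rho)$ has the sign of $\alpha-1$ for $\rho>0$. So $\theta_\alpha-\theta_1$ has that sign too. For $\alpha<1$ we also have $\chi_\alpha(c_\nu)\le\kappa_2c_\nu\le\theta_1$, so $\theta_\alpha^{\rm long}=\theta_1$.

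Finally take $c=\chi_\alpha(c_\nu)$ and $t>r$. The term $n=1$ of \eqref{eq:G} for $G(0,t)$ is positive whenever $m_\mu(t-r)+m_\nu S_{t-r}>0$, which has positive probability. So $\norm{G(0,t)}_\alpha>\norm{\cE(0,t)}_\alpha=1$, and $\Lambda_\alpha>0$ by Lemma \ref{lem:exponent}(a). Hence $\theta_\alpha>\chi_\alpha(c_\nu)$.

(b). Continuity and the limit at zero are Lemma \ref{lem:cont}. For $\alpha>1$, the limit at infinity follows from (a) and Lemma \ref{lem:high}. For $\alpha<1$, it follows from $\theta_0(\lambda)\le\theta_\alpha(\lambda)\le\theta_1$ and Lemma \ref{lem:low}. The description of the range now follows from the intermediate value theorem.
\end{proof}

\subsection{The stationary distribution}

\begin{proof}[Proof of Theorem \ref{thm:cx}]
(a). We start with the upper bound. Since $a>0$, we have $\int g_0=1/a$ and $\int k_0=b/a$. For a non-empty finite sequence $\mathbf v=(v_1<\dots<v_n)$ of jump times of $S$, put
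\[
P(\mathbf v):=\prod_{i\le n}\Delta S_{v_i}\prod_{i<n}k_0(v_{i+1}-v_i).
\]
Iterating \eqref{eq:voc} in the form with $(g_0,k_0,S)$ gives
\[
G(s,t)=g_0(t-s)+\sum_{\mathbf v\subset(s,t]}g_0(v_1-s)\,P(\mathbf v)\,k_0(t-v_n).
\]
Indeed, for each path the remainder after $n$ steps is $O(C^n(S_t-S_s)^n/n!)$. Let $W_u:=\int_u^\infty G(u,t)\,dt$. Integrating the expansion over $s$ and over $t$ respectively, we find
\begin{align*}
\frac{X_0^*}{\eta}&=\frac1a\Big(1+\sum_{\mathbf v\subset(-\infty,0]}P(\mathbf v)\,k_0(-v_n)\Big),\\
\frac1b\Big(c_\nu W_0+\int f_\nu(u)W_u\,du\Big)&=\frac1a\Big(1+\sum_{\mathbf v\subset(0,\infty)}k_0(v_1)\,P(\mathbf v)\Big).
\end{align*}
The right sides have the same law, by time reversal of the jumps of $S$. Therefore
\begin{equation}\label{eq:dual}
X_0^*\overset d=\frac\eta b\Big(c_\nu W_0+\int f_\nu(u)W_u\,du\Big).
\end{equation}
This is an average of variables distributed as $\eta W_0$. By Theorem \ref{thm:skip}, $\eta W_0=\E[\eta\int_Rw_t\,dt\mid S]$, and by time reversal $\eta\int_Rw_t\,dt$ has the law of $\overline X$. Two applications of Jensen's inequality give $\E\phi(X_0^*)\le\E\phi(\eta W_0)\le\E\phi(\overline X)$. In particular $\E X_0^*=M$ and $\E\xi(X^*)_s=m_fM$.

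For the lower bound, fix $x\ge0$. By \eqref{eq:diff},
\begin{align*}
\E(X_0^*-x)^+&\ge\E[X_0^*-x;\ \underline X>x]\\
&=\E(\underline X-x)^++\int_{-\infty}^0\E\Big[\cE(s,0)\,\ind_{\{\underline X>x\}}\big(\xi(X^*)_s-m_fM\big)\Big]ds .
\end{align*}
Condition on the jumps of $S$ after time $s$. This fixes $\cE(s,0)$. The other two factors are increasing functions of the remaining jumps, and the last still has mean zero. By Lemma \ref{lem:known}(b), the integrand is non-negative. So $\E(X_0^*-x)^+\ge\E(\underline X-x)^+$ for every $x$. Since the means are equal, this is the claimed convex order.

(b). Use the coupling from Lemma \ref{lem:cont}, and let $R^\lambda$ be the corresponding set $R$. For each $t>0$, $w_t^\lambda\ind_{R^\lambda}(t)\to\bE(0,t)$ almost surely as $\lambda\to0$. All these functions have the integral $M/\eta$ with respect to $dt\,d\Pm$. By Scheff\'e's lemma, $W_0\to\overline W_0$ in $L^1$, where $\overline W_u:=\int_u^\infty\bE(u,t)\,dt$. By stationarity, $\norm{W_u-\overline W_u}_1$ does not depend on $u$. Also $\overline W_u\to\overline W_0$ in $L^1$ as $u\downarrow0$, again by Scheff\'e's lemma. The first limit now follows from \eqref{eq:dual}.

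For the second limit, note that $\chi_\alpha(c_\nu)\downarrow\kappa_2c_\nu<c$ as $\alpha\downarrow1$. So Lemma \ref{lem:high} applies for some $\alpha>1$.

(c). Here $\psi\le0$ on $[0,1]$, so \eqref{eq:ito} gives $\norm{Z_t}_\alpha\le\norm{N_t}_\alpha\le1$ for every unit pair. Take $t_0=0$ in \eqref{eq:rep} and condition on $\cF_0$. The first term then has norm at most $\norm{N_0^X}_\alpha$, and the second term is at most $X_t^*$. Now apply (a), Minkowski's inequality and \eqref{eq:expo}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L2}]
Since $\theta_2\ge\theta_1$, we may assume $c>\theta_1$. Then $g=\E G(0,\cdot)$ and $k$ decay exponentially. We have $\hat k(z)=(c_\nu+\hat f_\nu(z))/(z+c_0-\hat f(z))$, so the two expressions for $\Theta$ agree by Plancherel's theorem.

By \eqref{eq:voc} and the It\^o isometry, the locally bounded function $V(t):=\E G(0,t)^2$ satisfies $V=g^2+\kappa_4k^2*V$. Hence $\int V=\int g^2\cdot\sum_{n\ge0}\Theta^n$. By \eqref{eq:sandwich}, $\int V$ is finite exactly when $\Lambda_2<0$. This proves the criterion.

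If it holds, apply \eqref{eq:voc} to $X^{(n)}$ and pass to the limit in $L^2$. This gives $X_t^*=M+\int_{-\infty}^tk(t-v)X_{v-}^*\,d\tS_v$. The isometry yields $\E(X_0^*)^2=M^2/(1-\Theta)$, and then the covariance.
\end{proof}

\subsection{Long delays}

\begin{proof}[Proof of Theorem \ref{thm:long}]
The inequality $\chi_2(c_\nu)<\theta_1$ means $\kappa_4c_\nu^2<2m_f$, so $0<\gamma<\infty$. Fix $\delta\in\R$, and in the model dilated by $\lambda$ take $c=\theta_1+\delta/\lambda$. By Lemma \ref{lem:exponent}(c), it suffices to prove that
\begin{equation}\label{eq:goal}
\lambda^2\Lambda_\alpha\to\big((\alpha-1)\gamma-\delta\big)/\ell .
\end{equation}
We do this by showing that, on the time scale $\lambda^2$, the mass of every unit pair is close to a geometric Brownian motion.

We now have $c_0=m_f+\delta/\lambda$, and \eqref{eq:dN} reads
\begin{equation}\label{eq:dN2}
N_t=1-\frac\delta\lambda\int_0^tZ_v\,dv+b\int_{(0,t]}Z_{v-}\,d\tS_v .
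\end{equation}
There is $\eps>0$ such that $\norm{\cE(s,t)}_\beta\le e^{-\eps(t-s)}$ for all large $\lambda$. Fix $\tau\ge1$, and put $T:=\tau\lambda^2$ and $t_1:=\lambda^{3/2}$. All estimates below are for large $\lambda$. They are uniform over times up to $T$ and over probability measures $\Gamma$ on $[0,\lambda r]$. The constants $C$ may depend on $\tau$ and $\delta$.

\smallskip\noindent\emph{Step 1: means.}
Let $n(t):=\E N_t^G=1-\delta\lambda^{-1}\int_0^tg$, with $n(t):=1$ for $t\le0$. Choose $d>0$ with $\int_d^\infty f\ge m_f/2$. Taking expectations in \eqref{eq:mass} gives $n(t)\ge\frac12m_f\int_{t-d\lambda}^tg$. Hence
\[
|n(t)-n(t-d\lambda)|\le\frac{2|\delta|}{m_f\lambda}\,n(t).
\]
Iterating this $O(\lambda)$ times gives $1/C\le n(t)\le C$. It follows that $\int_{t-\lambda r}^tg\le C$. With $\varrho:=f^\lambda*g$ we have $h=c_\nu\varrho+f_\nu^\lambda*\varrho+f_\nu^\lambda$, and $\E N_t=\int n(t-s)\Gamma(ds)$. Therefore
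\begin{equation}\label{eq:step1}
\varrho(t)+h(t)\le C/\lambda,\qquad1/C\le\E N_t\le C .
\end{equation}

\smallskip\noindent\emph{Step 2: moments of order $\beta$.}
First let $\Gamma=\delta_0$ and $y:=\xi(Z)$. By \eqref{eq:xi},
\begin{equation}\label{eq:y}
y_t=\varrho(t)+\int_{(0,t]}h(t-v)Z_{v-}\,d\tS_v .
\end{equation}
Put $J(t):=\lambda\sup_{s\le t}\norm{y_s}_\beta$. This is finite by \eqref{eq:Nbound} and Lemma \ref{lem:known}(a). By \eqref{eq:local}, $\norm{Z_t}_\beta\le e^{-\eps t}+J(t)/(\eps\lambda)$. Lemma \ref{lem:known}(a) and \eqref{eq:step1} now give
\[
J(t)^\beta\le C+C\Big(\lambda^{-2}\int_0^tJ^2\Big)^{\beta/2}+C\lambda^{-\beta}\int_0^tJ^\beta\le C+C\lambda^{-2}\int_0^tJ^\beta ,
\]
where the last step uses H\"older's inequality and $t\le\tau\lambda^2$. By Gronwall's inequality, $J\le C$. Hence $\norm{G(0,t)}_\beta\le e^{-\eps t}+C/\lambda$, and \eqref{eq:dN2} with Lemma \ref{lem:known}(a) gives $\norm{N_t^G}_\beta\le C$. For a general $\Gamma$, Minkowski's inequality yields
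\begin{equation}\label{eq:step2}
\norm{N_t}_\beta\le C\quad(t\ge0),\qquad\norm{Z_t}_\beta\le C/\lambda\quad(t\ge(r+1)\lambda).
\end{equation}
Using \eqref{eq:dN2} once more, we get for each fixed $K$
\begin{equation}\label{eq:slow}
\norm{N_t-N_s}_\beta\to0,\qquad(r+1)\lambda\le s\le t\le s+K\lambda .
\end{equation}

\smallskip\noindent\emph{Step 3: local equilibrium.}
Fix $K>2r+1$. By \eqref{eq:fund},
\[
\lambda\varrho(\lambda x)=\sum_{j\ge1}\pi_\lambda^{*j}(x),\qquad\pi_\lambda(x):=\int_0^xf(x-u)\,\lambda e^{-c_0\lambda u}\,du .
\]
The functions $\pi_\lambda$ are uniformly bounded. They converge to $f/m_f$ in $L^1$, and to zero uniformly on $[r+1,\infty)$. So the terms with $j\ge2$ converge uniformly, and $\pi_\lambda^{*j}(x)\le C^jx^{j-1}/(j-1)!$. Therefore $\lambda\varrho(\lambda x)$ converges uniformly on $[K-r,K]$ to the renewal density $\varrho_\infty:=\sum_{j\ge1}(f/m_f)^{*j}$. The probability density $f/m_f$ is directly Riemann integrable and has mean $\ell/m_f$. By the key renewal theorem \cite[Chapter XI]{Feller}, $\varrho_\infty(x)\to m_f/\ell$ as $x\to\infty$.

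Let $y:=\xi(Z)$ and $t\ge t_1/2$, and restart at $t':=t-K\lambda$. By \eqref{eq:y} and linearity,
\[
y_t=\int\varrho(t-s)\,\Gamma_{t'}(ds)+\int_{(t',t]}h(t-v)Z_{v-}\,d\tS_v .
\]
By \eqref{eq:step1}, \eqref{eq:step2} and Lemma \ref{lem:known}(a), the last term has $L^\beta$ norm $O(\lambda^{-3/2})$. The measure $\Gamma_{t'}$ has mass $N_{t'}$, and $(t-s)/\lambda\in[K-r,K]$ on its support. Using \eqref{eq:slow}, and letting first $\lambda\to\infty$ and then $K\to\infty$, we obtain $\norm{\lambda y_t-m_fN_t/\ell}_\beta\to0$.

Now apply \eqref{eq:local} to $Z$ on $[t-\lambda,t]$. Since $\cE(s,t)$ is independent of $\cF_s$, the last limit together with \eqref{eq:step2} and \eqref{eq:slow} gives
\begin{equation}\label{eq:step3}
\norm{\lambda Z_t-N_{t-\lambda}U_t/\ell}_\beta\to0\quad(t\ge t_1),\qquad U_t:=m_f\int_{t-\lambda}^t\cE(s,t)\,ds .
\end{equation}
The variable $U_t$ is independent of $\cF_{t-\lambda}$ and bounded in $L^\beta$. By \eqref{eq:expo},
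\begin{equation}\label{eq:U}
\E U_t\to1,\qquad\E U_t^2\to\frac{2m_f}{2m_f-\kappa_4c_\nu^2}=\frac{\sigma^2\ell^2}{\kappa_4b^2},\qquad\text{where }\sigma^2:=\frac{2\gamma}\ell .
\end{equation}

\smallskip\noindent\emph{Step 4: diffusion approximation.}
Let $B$ be an independent Brownian motion and $\zeta_s:=\exp\{\sigma B_s-(\delta/\ell+\sigma^2/2)s\}$. For $\phi\in C_c^\infty(0,\infty)$ put $\Psi(s,x):=\E\phi(x\zeta_{\tau-s})$. The first three $x$-derivatives of $\Psi$ are bounded, and
\[
\Psi_s=\frac\delta\ell\,x\Psi_x-\frac{\sigma^2}2x^2\Psi_{xx}.
\]
Apply the change of variables formula to $\Psi(t/\lambda^2,N_t)$ and expand the jumps to second order. With $\beta':=\beta\wedge3$, a jump of $S$ of size $z$ leaves a remainder of at most $C(Z_{t-}z)^{\beta'}$, and $\int z^{\beta'}\Pi(dz)<\infty$. So for almost every $t\in[t_1,T]$,
\[
\lambda^2\frac d{dt}\E\Psi\Big(\frac t{\lambda^2},N_t\Big)=\E\Big[-\delta\Big(\lambda Z_t-\frac{N_t}\ell\Big)\Psi_x+\frac12\big(\kappa_4b^2\lambda^2Z_t^2-\sigma^2N_t^2\big)\Psi_{xx}\Big]+O(\lambda^{2-\beta'}),
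\]
where the derivatives are evaluated at $(t/\lambda^2,N_t)$.

In this expectation, replace $N_t$ everywhere by $N_{t-\lambda}$, and $\lambda Z_t$ by $N_{t-\lambda}U_t/\ell$. The error is $o(1)$ by \eqref{eq:step2}, \eqref{eq:slow}, \eqref{eq:step3} and H\"older's inequality, because $\beta>2$ and $\Psi_x,\Psi_{xx}$ are bounded and Lipschitz in $x$. The new expectation is $o(1)$ by independence and \eqref{eq:U}. Integrating over $[t_1,T]$ and using $t_1/\lambda^2\to0$, we conclude that
\begin{equation}\label{eq:weak}
\E\phi(N_T)-\E\phi(N_{t_1}\zeta_\tau)\to0 .
\end{equation}

\smallskip\noindent\emph{Step 5: small values of the mass.}
Let $H$ be the first time at which $N\le\eps_1$, where $0<\eps_1<1$. Since $N$ has no negative jumps, $N_H=\eps_1$ when $H<\infty$. Restarting at $H\wedge T$ and using \eqref{eq:step1} and \eqref{eq:step2},
\[
1/C\le\E N_T\le C\eps_1+C\,\Pm(H>T)^{1/2}.
\]
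For a small fixed $\eps_1$ this gives $\Pm(H>T)\ge\eps_2>0$, uniformly in $\lambda$ and $\Gamma$. Restarting at the successive hitting times of $\eps_1,\eps_1^2,\dots$, we get
\begin{equation}\label{eq:small}
\Pm\Big(\inf_{t\le T}N_t\le\eps_1^j\Big)\le(1-\eps_2)^j,\qquad j\ge1 .
\end{equation}

\smallskip\noindent\emph{Step 6: conclusion.}
The bounds \eqref{eq:step2} and \eqref{eq:small} give the uniform integrability needed to extend \eqref{eq:weak} to $\phi(x)=x^\alpha$ with $0<\alpha<\beta$, and to $\phi(x)=\log x$. The same bounds for $\tau=1$ show that $|\log\norm{N_{t_1}}_\alpha|\le C_1$, where $C_1$ does not depend on $\tau$. Thus, uniformly in $\Gamma$,
\[
\big|\log\norm{N_T}_\alpha-\log\norm{\zeta_\tau}_\alpha\big|\le C_1+o(1),\qquad\log\norm{\zeta_\tau}_\alpha=\tau\,\frac{(\alpha-1)\gamma-\delta}\ell .
\]
By Lemma \ref{lem:exponent}(b),
\[
\limsup_{\lambda\to\infty}\Big|\lambda^2\Lambda_\alpha-\frac{(\alpha-1)\gamma-\delta}\ell\Big|\le\frac{C_1}\tau .
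\]
Letting $\tau\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\end{document}
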